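# On the High-SNR Capacity of the Compound State-Dependent Gaussian Interference Channel: Denominators, Heights and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user additive state-dependent Gaussian interference channel in which each transmitter knows only its own Gaussian state, non-causally, and both receivers must decode both messages. Let $a=\sqrt{a_{12}a_{21}}\ge1$, where $a_{12},a_{21}$ are the cross power gains. In the limit of high signal-to-noise ratio (SNR) and strong states, we find the capacity region up to a vanishing term in two cases. If $a=p/q$ in lowest terms, the sum capacity is $\frac12\ln\min\{\mathsf{SNR}_{\min},\gamma/q\}$, where $\mathsf{SNR}_{\min}$ is the smallest link SNR and $\gamma$ is the geometric mean of the two direct SNRs. If the channel is symmetric and $a$ is algebraic, the sum capacity is $\frac12\ln\big((1+a)\mathsf{SNR}/H(a)\big)$, where $H$ is the height that governs sums of dilates in additive combinatorics. For the symmetric channel with input power $P$, state power $Q$ and almost every $a$, the sum capacity falls short of $\frac12\ln\mathsf{SNR}$ by $\Theta\big(\sqrt{\ln\min\{\mathsf{SNR},Q/P\}}\big)$. The converses rest on a new entropy inequality whose constants do not depend on the dimension.

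## I. Introduction

Under strong interference, each receiver of a Gaussian interference channel can decode both messages at no cost. The capacity region is then the intersection of two multiple-access channel (MAC) regions [2]. A Gaussian state known to the transmitter of a single link also costs nothing [3]. If two strong states are known at different transmitters of a MAC, the sum rate is limited by the weaker link, and lattice strategies attain this limit at high SNR [4]. This *doubly dirty* MAC has since been studied with finite state powers [5] and with several antennas [6]. Interference channels whose states are all known to both transmitters are treated in [7].

Ghasemi-Goojani and Behroozi [1] introduced an additive state-dependent Gaussian interference channel (ASD-GIC) in which each receiver sees a doubly dirty MAC. They align the lattices for each receiver separately and take the smaller of the two sum rates. The two alignments use different encoders. For private messages, time sharing makes this harmless. It leaves open what *one* pair of encoders can deliver to both MACs, and that is the question studied here. To our knowledge, the best outer bound available for strong states is the intersection of the two MAC bounds of [4].

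The answer depends on the arithmetic of $a=\sqrt{a_{12}a_{21}}$. Arithmetic is known to affect the degrees of freedom of interference channels with three or more users [8], [9]. Here it gives an exact capacity offset for two users. If $a$ has primitive minimal polynomial $f=f_d\prod_z(t-z)\in\mathbb Z[t]$ of degree $d$, with $f_d>0$, put
$$H(a)=f_d\prod_z(1+|z|).$$
Thus $H(p/q)=p+q$. Krachun and Petrov [10] conjectured that $H(a)$ is the asymptotic minimum of $|A+aA|/|A|$ over large finite sets $A\subset\mathbb R$. They proved this for algebraic integers [11], and Conlon and Lim proved it in general [12]. For transcendental $a$ the minimum is $\exp\Theta(\sqrt{\ln|A|})$ [13], [14].

Our results concern $a\ge1$, high SNR and strong states. For algebraic $a$ we prove an outer bound involving $H(a)$ (Theorem 4). With the known bounds, it determines the capacity region up to $o(1)$ for all powers and noise levels when $a$ is rational (Theorem 6). It does the same for the symmetric channel when $a$ is any algebraic number (Theorem 7). For the symmetric channel and almost every $a$, we find the order of the loss as a function of both the SNR and the state power (Theorem 8).

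The theorems on finite sets do not supply these converses. A code produces continuous vectors whose dimension tends to infinity while the state power stays fixed, so we need a bound per dimension. Lemma 1 provides it.

Section II gives the model and Section III the outer bound. Section IV gives the matching rate-regions and evaluates the gap. Section V concludes the paper.

## II. Channel Model

Logarithms are natural. Constants in $O(\cdot)$ may depend on the channel gains. The ASD-GIC is
$$Y_1=U_1+\sqrt{a_{12}}\,U_2+Z_1,\qquad Y_2=\sqrt{a_{21}}\,U_1+U_2+Z_2,\qquad U_i=X_i+S_i .$$
All vectors have length $n$. The states $S_i\sim\mathcal N(0,Q_iI)$, the noises $Z_j\sim\mathcal N(0,N_jI)$ and the uniform messages $W_i$ of rates $R_i$ are independent. Encoder $i$ maps $(W_i,S_i)$ to $X_i$, with $\mathbb E\|X_i\|^2\le nP_i$. This is the encoder used in the proofs of [1]. We do not treat encoders that know both states.

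A rate pair is achievable if **both receivers recover both messages** with vanishing average error probability. Let $C$ be the supremum of the achievable $R_1+R_2$.

We assume $a=\sqrt{a_{12}a_{21}}\ge1$. This follows from the strong-interference conditions $a_{12}\ge N_1/N_2$ and $a_{21}\ge N_2/N_1$ of [1]. Put $g=\sqrt a$. Multiplying $X_2,S_2,Z_2,Y_2$ by $(a_{12}/a_{21})^{1/4}$ brings the channel to the form
$$Y_1=U_1+gU_2+Z_1,\qquad Y_2=gU_1+U_2+Z_2, \tag{1}$$
which we use in all proofs. Write $h_{ji}\in\{1,g\}$ for the gain from transmitter $i$ to receiver $j$. The rescaling leaves the following quantities unchanged:
$$\mathsf{SNR}_{ji}=\frac{h_{ji}^2P_i}{N_j},\qquad \mathsf{SNR}_{\min}=\min_{i,j}\mathsf{SNR}_{ji},\qquad \gamma=\sqrt{\frac{P_1P_2}{N_1N_2}}.$$
The channel is *symmetric* if $a_{12}=a_{21}$, $P_i=P$, $Q_i=Q$ and $N_j=N$. We then write $\mathsf{SNR}=P/N$.

In statements about $C$, the term $o(1)$ refers to the **high-SNR, strong-state limit**: the gains are fixed, while
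$$\mathsf{SNR}_{\min}\to\infty\qquad\text{and}\qquad \min_iQ_i/\max_iP_i\to\infty$$
at arbitrary relative speeds.

Giving the other user's state to receiver $j$, as in the proofs of [4, Thm. 1] and [1, Thm. 1], yields for each $i,j$
$$C\le\tfrac12\ln(1+\mathsf{SNR}_{ji})+\tfrac12\ln\frac{N_j+(h_{j1}\sqrt{P_1}+h_{j2}\sqrt{P_2}+h_{ji}\sqrt{Q_i})^2}{h_{ji}^2Q_i}.$$
Hence
$$C\le\tfrac12\ln\mathsf{SNR}_{\min}+o(1). \tag{2}$$

## III. Outer Bound

### A. An entropy inequality

In this section each random vector has a finite second moment and carries side information. Unless stated otherwise, an entropy is conditioned on the side information of all vectors that appear in it. Primes denote independent copies of a vector together with its side information.

For $B$ of finite differential entropy and independent of $J$, put
$$\rho_B(J)=h(B+J)-h(B)=I(J;B+J).$$
By data processing, adding an independent term to $B$ cannot increase $\rho_B(J)$. We use three further facts from the entropic sumset calculus [15], [16]:
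$$\rho_{B_1+B_2}(J_1+J_2)\le\rho_{B_1}(J_1)+\rho_{B_2}(J_2)\quad\text{if }B_1,B_2,(J_1,J_2)\text{ are independent}, \tag{3}$$
$$\rho_B(J_1+J_2)\le\rho_B(J_1)+\rho_B(J_2)\quad\text{if }B,J_1,J_2\text{ are independent}, \tag{4}$$
$$h(J_1-J_2)\le h(B)+\rho_B(J_1)+\rho_B(J_2)\quad\text{if }B,(J_1,J_2)\text{ are independent}. \tag{5}$$
The left side of (3) is at most $I(J_1,J_2;B_1+J_1,B_2+J_2)$, and subadditivity of entropy finishes the proof. The left side of (4) equals $\rho_B(J_1)+\rho_{B+J_1}(J_2)$. For (5), note that
$$h(B+J_1)+h(B+J_2)\ge h(J_1-J_2,B+J_2)\ge h(J_1-J_2)+h(B).$$

Let $T$ be a linear map with $|\det T|\ge1$, and put $\Delta(V)=h(V+TV')-h(V)\ge0$. Define
$$\mathcal B_m=\Big\{\sum_{j=0}^mc_jt^j\in\mathbb Z[t]:\ m^2c_j^2<\tbinom mj\text{ for all }j\Big\}.$$
Let $F_m(V)$ be the supremum of $h\big(p_1(T)V+p_2(T)V'\big)-h(V)$ over $p_1,p_2\in\mathcal B_m$ with $p_1(T)$ invertible.

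**Lemma 1.** *Let $h(V)$ be finite.*

*(i) For every $m\ge1$, $F_m(V)\le(m+4)\Delta(V)/\ln2$.*

*(ii) For every $\theta>0$ and $m_0$ there is $m_1$, depending only on $\theta$ and $m_0$, such that $F_m(V)\le(1+\theta)\,m\,\Delta(V)$ for some even $m\in[m_0,m_1]$.*

The first step of the proof adapts Petridis's choice of a set of minimal growth [17], and the penalized minimization and fibring inequality of [16], [18].

*Proof. Step 1: slow growth after conditioning.* A *refinement of order $\ell$* is a vector $A$ made of $\ell$ independent copies of $V$. Its side information contains theirs and possibly more, and $h(A)$ must be finite. The map $T$ acts on each copy. Put
$$\partial(A)=\Delta(A)/\ell,\qquad \iota(A)=h(V)-h(A)/\ell\ge0,\qquad \psi(\eta)=\inf_A\{\partial(A)+\eta\,\iota(A)\},$$
where the infimum is over refinements of all orders. The function $\psi$ is nondecreasing on $(0,\infty)$, with values in $[0,\Delta(V)]$.

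Fix $m,\eta,\varepsilon$. Choose $A$, of order $\ell$, with $\partial+\eta\iota\le\psi(\eta)+\varepsilon$. Let $A_0=A$ and $A_{k+1}=A_k+TA_k'$. Then $A_k$ is a combination of $M=2^k$ independent copies of $A$, of which $\binom kj$ have coefficient $T^j$. Put $u_k=(h(A_k)-h(A))/\ell$.

For $k\ge1$, let $\hat A$ consist of the $M-1$ copies with $j\ge1$. Give it as side information $A_k$ and the side information of all $M$ copies. It is a refinement of order $(M-1)\ell$. The linear map from the $M$ copies to $(A_k,\hat A)$ preserves volume and commutes with $T$. The chain rule therefore gives
$$h(A_k)+h(\hat A)=Mh(A),\qquad \Delta(A_k)+\Delta(\hat A)\le M\Delta(A).$$
The inequality arises from conditioning on $(A_k,A_k')$ instead of on $A_k+TA_k'$.

Since $\partial(\hat A)+\eta\iota(\hat A)\ge\partial(A)+\eta\iota(A)-\varepsilon$, the first relation gives
$$\Delta(\hat A)\ge(M-1)\Delta(A)-\eta\ell u_k-M\ell\varepsilon .$$
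The second then gives
$$u_{k+1}-u_k=\Delta(A_k)/\ell\le\partial+\eta u_k+2^k\varepsilon,$$
which also holds for $k=0$. Hence
$$u_m\le(\partial+2^m\varepsilon)\,\frac{(1+\eta)^m-1}{\eta}. \tag{6}$$

*Step 2: from independent sums to dilates.* Let $\Sigma_k$ be a sum of $k$ independent copies of $A$. The increments $\rho_{\Sigma_k}(A')=h(\Sigma_{k+1})-h(\Sigma_k)$ are nonincreasing. If $k<\binom mj$, then $h(\Sigma_{k+1})\le h(T^j\Sigma_{k+1})\le h(A_m)$. It follows that $\rho_{\Sigma_k}(A')\le\ell u_m/k$.

Let $p=\sum c_jt^j\in\mathcal B_m$ have nonnegative coefficients. Write $p(T)A'$ as a sum in which $T^jA'$ occurs $c_j$ times. Assign to each occurrence its own group of $k_j=m^2c_j$ copies among those with coefficient $T^j$ in $A_m$. This is possible because $c_jk_j<\binom mj$. By (3), and since $c_0=0$,
$$\rho_{A_m}\big(p(T)A'\big)\le\sum_{j:\,c_j\ne0}c_j\,\frac{\ell u_m}{k_j}\le\frac{\ell u_m}{m}.$$

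Now split $p_i=p_i^+-p_i^-$ according to the signs of the coefficients, and put $J^\pm=p_1^\pm(T)A'+p_2^\pm(T)A''$. By (4), $\rho_{A_m}(J^\pm)\le2\ell u_m/m$. By (5),
$$h\big(p_1(T)A'+p_2(T)A''\big)\le h(A)+(1+4/m)\,\ell u_m .$$
Discarding the extra side information of $A'$ and $A''$ raises the left side by at most $2\ell\iota$. Also $h(A)=\ell h(V)-\ell\iota$. Therefore
$$F_m(V)\le(1+4/m)\,u_m+\iota. \tag{7}$$

*Step 3: choice of $\eta$.* For (i), take $\eta=2^{1/m}-1\ge(\ln2)/m$. Then (6) and (7) give
$$F_m(V)\le(1+4/m)(\partial+\eta\iota+2^m\varepsilon)/\eta.$$
Use $\partial+\eta\iota\le\Delta(V)+\varepsilon$ and let $\varepsilon\to0$.

For (ii), take a large even integer $L\ge m_0$. Consider $m=2^iL$ and $\eta=1/(Lm)$ for $0\le i<L^2$. For one of these choices, $\psi(\eta)-\psi(\eta/2)\le\Delta(V)/L^2$. Since $\partial+\eta\iota/2\ge\psi(\eta/2)$, we obtain $\iota\le2m\Delta(V)/L+2\varepsilon/\eta$. Letting $\varepsilon\to0$ in (6) and (7) gives
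$$F_m(V)\le\big[(1+4/L)e^{1/L}+2/L\big]\,m\,\Delta(V).$$
The bracket is at most $1+\theta$ when $L$ is large. ∎

### B. Application to a code

Scale (1) so that $\max_jN_j=1$. Put $P=\max_iP_i$ and $Q=\min_iQ_i$, and assume $P\ge1$. For an achievable sum rate $R$, define
$$\varphi(x)=\tfrac14\sum_{i=1}^2\ln\big(1+(1+a)P_ix^2\big),$$
$$\Gamma=\tfrac12\ln(1+a)+\varphi(1)-\tfrac14\ln(N_1N_2)+3\sqrt{P/Q}-R .$$
In the high-SNR, strong-state limit,
$$\Gamma=\ln(1+a)+\tfrac12\ln\gamma-R+o(1). \tag{8}$$
On $\mathbb R^n\times\mathbb R^n$ let $T(v_1,v_2)=g(v_2,v_1)$. Then $T^2=aI$, so $p(T)=p(g)I$ for every even polynomial $p$.

**Lemma 2.** *There are $\epsilon_n\to0$ and, for each $n$, a vector $V\in\mathbb R^{2n}$ of finite entropy with $\Delta(V)\le2n(\Gamma+\epsilon_n)$ and the following property. If $s>0$ and $x=|\delta|/s\in[\sqrt{P/Q},1]$, then*
$$\frac{h(sV+\delta V')-h(V)}{2n}\ge\ln s+\varphi(1)-\varphi(x)-4\Big(\frac P{Qx^2}\Big)^{1/4}-\Gamma-\epsilon_n .$$

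*Proof.* Split $S_i$ into a part of variance $Q$ and an independent Gaussian excess. Give the excess to the receivers, which subtract it. From now on $S_i$, $U_i$ and $Y_j$ denote what remains. The side information of $U_i$ is $\Omega_i$, which consists of $W_i$ and the excess.

Write $h_Q=\frac12\ln(2\pi eQ)$, and let $G,\tilde G$ denote independent standard Gaussian vectors. We have
$$h(U_i+\tau G)-h(\tau G)\ge I(S_i;U_i+\tau G\mid\Omega_i)\ge nh_Q-\tfrac n2\ln\big(2\pi e(P_i+\tau^2)\big).$$
Thus
$$\tfrac1nh(U_i+\tau G)\ge h_Q-\tfrac12\ln(1+P_i/\tau^2). \tag{9}$$

Let $U=(U_1,U_2)$, $\sigma^2=1/(1+a)$ and $V=U+\sigma G$. Write $\bar h=h/(2n)$. By (9), $\bar h(V)\ge h_Q-\varphi(1)$.

The two halves of $V+TV'$ are conditionally independent. They are distributed as $Y_1$ and $Y_2$ with the noise raised to variance $1$. By data processing, raising the noise increases the conditional entropy of $Y_j$ by at most $\frac n2\ln(1/N_j)$. By the Gaussian maximum-entropy bound, the unconditional entropy of $Y_j$ is at most $n\big(h_Q+\frac12\ln(1+a)+3\sqrt{P/Q}\big)$. Fano's inequality at both receivers now gives
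$$\bar h(V)\le\bar h(V+TV')\le h_Q-\varphi(1)+\Gamma+\epsilon_n. \tag{10}$$
This proves the bound on $\Delta(V)$.

Next put $B=(\delta/s)U'+\sigma G$, $\kappa=\sqrt{P/Q}/x\le1$ and $\tau^2=P/\kappa$. Then $\bar h(sV+\delta V')\ge\ln s+\bar h(U+B)$. Since $\rho_{U+B}(\tau\tilde G)\le\rho_B(\tau\tilde G)$,
$$\bar h(U+B)\ge\bar h(U+\tau\tilde G)+\bar h(B)-\bar h(B+\tau\tilde G).$$
By (9), the first entropy on the right is at least $h_Q-\kappa/2$, and the second is at least $\ln x+h_Q-\varphi(x)$. The third is at most
$$\ln x+h_Q+\ln\Big(1+\frac{x\sqrt P+\sigma+\tau}{x\sqrt Q}\Big)\le\ln x+h_Q+2\kappa+\sqrt\kappa .$$
Hence $\bar h(sV+\delta V')\ge\ln s+h_Q-\varphi(x)-4\sqrt\kappa$. Subtracting (10) completes the proof. ∎

### C. Algebraic gains

The height enters through the following lemma, proved in Appendix 1.

**Lemma 3.** *Let $a\ge1$ be algebraic of degree $d$. For all large $k$ there are even polynomials $p_1,p_2\in\mathcal B_{2k}$ with*
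$$p_1(g)\ge k^{-3}(1+a)^k,\qquad 0<|p_2(g)|\le k^{3d}\Big(\frac{1+a}{H(a)}\Big)^k .$$

**Theorem 4.** *If $a\ge1$ is algebraic, then in the high-SNR, strong-state limit*
$$C\le\frac12\ln\frac{(1+a)\,\gamma}{H(a)}+o(1).$$

*Proof.* Fix $\theta>0$ and a large $m_0$. Apply Lemma 1(ii) to the vector of Lemma 2, obtaining $m=2k\in[m_0,m_1]$. Take $s=p_1(g)$ and $\delta=p_2(g)$ from Lemma 3. Since $H(a)\ge2$, we have $x=|\delta|/s\le1$.

Although $m$ depends on the code, the pair $(s,\delta)$ lies in a finite list determined by $a,\theta,m_0$. Uniformly over this list, $\varphi(1)-\varphi(x)\to\ln(1/x)$ and $P/(Qx^2)\to0$. Lemmas 1 and 2 therefore give
$$\big(2k(1+\theta)+1\big)(\Gamma+\epsilon_n)\ge\ln\frac{s^2}{|\delta|}-o(1)\ge k\ln\big((1+a)H(a)\big)-O(\ln k)-o(1).$$
Let $n\to\infty$ and pass to the high-SNR, strong-state limit. Then let $m_0\to\infty$ and $\theta\to0$. We obtain $\Gamma\ge\frac12\ln\big((1+a)H(a)\big)-o(1)$, and (8) gives the theorem. ∎

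## IV. Achievable Rate-Regions

### A. Lattice alignment at both receivers

Let $a$ be algebraic. Embed $\mathbb Z[a]=\mathbb Z[t]/(f)$ in the $d$-dimensional space $\mathbb A=\mathbb R[t]/(f)$. An element $v\in\mathbb A$ is determined by its values $v(z)$ at the roots of $f$. Write $\operatorname{Vol}$ for the covolume of a lattice in $\mathbb A$, and put
$$\pi_0=\prod_{z\ne a}|z|,\qquad\pi_1=\prod_{z\ne a}(1+|z|),\qquad L_r=\mathbb Z+\mathbb Za+\dots+\mathbb Za^r .$$
Then $H(a)=f_d(1+a)\pi_1$, and multiplication by $a$ multiplies covolumes by $a\pi_0$. For $r\ge d-1$ and an integer $c$, Gauss's lemma shows that $ca^{r+1}\in L_r$ exactly when $f_d\mid c$. Hence
$$[L_{r+1}:L_r]=f_d\qquad(r\ge d-1). \tag{11}$$

A *mode* is a pair of full-rank lattices $\Lambda_1,\Lambda_2\subset\mathbb Z[a]$. We allow a weighted mixture of finitely many modes, with average denoted by $\langle\cdot\rangle$. Define
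$$\alpha_1=\tfrac12\ln(\pi_0P_1)-\langle\ln\operatorname{Vol}\Lambda_1\rangle,\qquad\beta_1=\tfrac12\ln(\pi_0\pi_1N_1)-\langle\ln\operatorname{Vol}(\Lambda_1+a\Lambda_2)\rangle,$$
$$\alpha_2=\tfrac12\ln(P_2/a)-\langle\ln\operatorname{Vol}\Lambda_2\rangle,\qquad\beta_2=\tfrac12\ln(\pi_1N_2/a)-\langle\ln\operatorname{Vol}(\Lambda_1+\Lambda_2)\rangle.$$

**Lemma 5.** *For any state powers, every nonnegative pair with $R_1+R_2<\min_i\alpha_i-\max_j\beta_j$ is achievable.*

The scheme uses cosets of a common linear code, as in [19]. It is analysed by the output-statistics method of [20].

*Proof. Counting.* Assign modes to the $n$ coordinates in the given proportions. Let $\boldsymbol\Lambda_1,\boldsymbol\Lambda_2\subset\mathbb A^n$ be the product lattices. Fix a small $\varepsilon>0$ and put $\kappa=\varepsilon^{1/3}$. With $z$ running over the roots other than $a$, define
$$\begin{aligned}
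\mathcal A_1(s)&=\{v\in\boldsymbol\Lambda_1:\ \|\varepsilon v(a)-s\|^2\le nP_1,\ \ \|\varepsilon v(z)\|^2\le n|z|\},\\
\mathcal A_2(s)&=\{v\in\boldsymbol\Lambda_2:\ \|\varepsilon gv(a)-s\|^2\le nP_2,\ \ \|\varepsilon v(z)\|^2\le n\},\\
\mathcal L_1(y)&=\{w\in\boldsymbol\Lambda_1+a\boldsymbol\Lambda_2:\ \|\varepsilon w(a)-y\|^2\le n(1+\kappa)N_1,\ \ \|\varepsilon w(z)\|^2\le n(1+\kappa)(|z|+|z|^2)\},\\
\mathcal L_2(y)&=\{w\in\boldsymbol\Lambda_1+\boldsymbol\Lambda_2:\ \|\varepsilon gw(a)-y\|^2\le n(1+\kappa)N_2,\ \ \|\varepsilon w(z)\|^2\le n(1+\kappa)(1+|z|)\}.
\end{aligned}$$
After scaling by $\varepsilon$, each set consists of the lattice points in a product of balls with radii of order $\sqrt n$. A lattice cell has diameter $O(\varepsilon\sqrt n)$. So the number of points equals volume divided by covolume, up to a factor $e^{O(\varepsilon n)}$, wherever the balls are centred. For large $n$, uniformly in $s$ and $y$,
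$$\ln|\mathcal A_i(s)|=\zeta+n(\alpha_i+O(\kappa)),\qquad\ln|\mathcal L_j(y)|=\zeta+n(\beta_j+O(\kappa)),$$
with a common term $\zeta=nd\ln(1/\varepsilon)+O(n)$.

Suppose that $v_1,v_2$ are independent and uniform on $\mathcal A_1(s_1),\mathcal A_2(s_2)$, and that the users send
$$X_1=\varepsilon v_1(a)-s_1,\qquad X_2=\varepsilon gv_2(a)-s_2. \tag{12}$$
With $w_1=v_1+av_2$ and $w_2=v_1+v_2$, we get $Y_1=\varepsilon w_1(a)+Z_1$ and $Y_2=\varepsilon gw_2(a)+Z_2$.

In a ball of radius $r$ about the origin, the points whose component in a given direction exceeds $\kappa r$ lie in a ball of radius $r\sqrt{1-\kappa^2}$. So $\varepsilon v_1(z)$ falls in any such cap with probability at most $e^{O(\varepsilon n)}(1-\kappa^2)^{n/2}$, which tends to zero. This bounds the cross terms in $\|\varepsilon w_j(z)\|^2$. Hence $w_j\in\mathcal L_j(Y_j)$ with probability tending to one.

*Reduction to a finite field.* Take a prime in $[n^d,2n^d]$ and a root of $f$ modulo that prime. This gives a ring homomorphism $\chi:\mathbb Z[a]\to\mathbb F$, with $\ln|\mathbb F|=O(\ln n)$ and, for large $n$, $\chi(a)\ne0$.

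Applied coordinatewise, $\chi$ is injective on each $\mathcal A_i(s)$ and $\mathcal L_j(y)$. Indeed, a nonzero coordinate of a difference has a fixed integer multiple of the form $u(a)$, where $u\in\mathbb Z[t]$ has degree below $d$ and coefficients $O(\sqrt n/\varepsilon)$. The resultant of $f$ and $u$ is a nonzero integer of size $O(n^{d/2}\varepsilon^{-d})$. For large $n$ the prime does not divide it.

*Coding.* Fix a small $\theta>0$, and take $\varepsilon$ so small that the $O(\kappa)$ terms are below $\theta/2$. Choose integers $k_0<k_1$ such that, up to $O(\ln n)$,
$$k_0\ln|\mathbb F|=\zeta+n(\max_j\beta_j+\theta),\qquad k_1\ln|\mathbb F|=\zeta+n(\min_i\alpha_i-\theta).$$
Draw $\mathbf H\in\mathbb F^{k_1\times n}$ and $b_1,b_2\in\mathbb F^{k_1}$ uniformly and independently. Represent the messages by vectors $\mu_1,\mu_2\in\mathbb F^{k_1}$ supported on fixed disjoint subsets of the last $k_1-k_0$ coordinates.

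Encoder $i$ picks $v_i$ uniformly among the members of $\mathcal A_i(s_i)$ with $\mathbf H\chi(v_i)=b_i+\mu_i$. If there is none, it picks any member. It then sends (12), which meets the power constraint.

Fix the states and messages. By the leftover hash lemma, the law of $(\mathbf H,b_1,b_2,v_1,v_2)$ is within total variation $\sum_i(|\mathbb F|^{k_1}/|\mathcal A_i|)^{1/2}\to0$ of the following law: $v_1,v_2,\mathbf H$ are independent and uniform, and $b_i=\mathbf H\chi(v_i)-\mu_i$. We compute under this law.

Receiver 1 seeks $w\in\mathcal L_1(Y_1)$ such that $\mathbf H\chi(w)-b_1-\chi(a)b_2$ vanishes in its first $k_0$ coordinates. The vector $w_1$ passes this test. The probability that it is on the list and another member also passes is at most $\max_y|\mathcal L_1(y)|\,|\mathbb F|^{-k_0}\to0$. For $w=w_1$ the tested vector is $\mu_1+\chi(a)\mu_2$, which reveals both messages. Receiver 2 does the same with $\mathcal L_2$, and with $1$ in place of $\chi(a)$.

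These bounds are uniform in the states and messages. Averaging yields a deterministic code, and $\theta$ is arbitrary. ∎

### B. Rational gain, arbitrary powers and noises

**Theorem 6.** *Let $a=p/q\ge1$ in lowest terms, and put*
$$R^*=\tfrac12\ln\min\{\mathsf{SNR}_{\min},\ \gamma/q\}.$$
*Every nonnegative pair with $R_1+R_2<R^*$ is achievable. In the high-SNR, strong-state limit, $C=R^*+o(1)$.*

*Proof.* The converse is (2) together with Theorem 4, since $(1+a)/H(a)=1/q$.

For achievability, $d=1$ and $\pi_0=\pi_1=1$. Use the four modes $(p^u\mathbb Z,q^v\mathbb Z)$ with $u,v\in\{0,1\}$. They have $\Lambda_1+a\Lambda_2=p^uq^{v-1}\mathbb Z$ and $\Lambda_1+\Lambda_2=\mathbb Z$. The averages $x=\langle u\rangle\ln p$ and $y=\langle v\rangle\ln q$ range independently over $[0,\ln p]$ and $[0,\ln q]$. With $c_{ji}=\frac12\ln\mathsf{SNR}_{ji}$,
$$\alpha_1-\beta_1=c_{11}-\ln q+y,\qquad\alpha_2-\beta_2=c_{22}-y,$$
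$$\alpha_2-\beta_1=c_{12}-\ln p+x,\qquad\alpha_1-\beta_2=c_{21}-x .$$
The best $y$ makes the minimum of the first row equal to $\min\{c_{11},c_{22},\frac12(c_{11}+c_{22}-\ln q)\}$. The best $x$ makes the minimum of the second row equal to $\min\{c_{12},c_{21},\frac12(c_{12}+c_{21}-\ln p)\}$. In both, the third term equals $\frac12\ln(\gamma/q)$. Lemma 5 completes the proof. ∎

### C. Symmetric channel, algebraic gain

**Theorem 7.** *Let the channel be symmetric with algebraic $a\ge1$, and put*
$$R^*=\frac12\ln\frac{(1+a)\,\mathsf{SNR}}{H(a)}.$$
*Every nonnegative pair with $R_1+R_2<R^*$ is achievable. In the high-SNR, strong-state limit, $C=R^*+o(1)$.*

*Proof.* The converse is Theorem 4. For achievability, give equal weights to the modes $(L_d,L_{d-1})$ and $(aL_{d-1},L_d)$. A sublattice of index $f_d$ plays the same role in the extremal sets of [10].

The pairs $(\Lambda_1+a\Lambda_2,\Lambda_1+\Lambda_2)$ are $(L_d,L_d)$ and $(aL_d,L_d)$. Normalizing $\operatorname{Vol}L_d=1$ and using (11), we get
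$$\alpha_1=\alpha_2=\tfrac12\ln\frac P{af_d},\qquad\beta_1=\beta_2=\tfrac12\ln\frac{\pi_1N}{a}.$$
Their difference is $R^*$, and Lemma 5 applies. ∎

### D. Calculating the gap

In the symmetric channel, each of the two MACs alone has sum capacity $\frac12\ln\mathsf{SNR}+o(1)$ [4]. The price of serving both is therefore measured by
$$\xi=\tfrac12\ln\mathsf{SNR}-C.$$
For algebraic $a$, Theorem 7 gives $\xi\to\frac12\ln(f_d\pi_1)$. This limit is zero exactly when $a$ is an ordinary integer.

| $a$ | $1,2,3,\dots$ | $\frac{1+\sqrt5}2$ | $3/2$ | $\sqrt2$ | $4/3$ | $101/100$ |
|---|---|---|---|---|---|---|
| Limit of $\xi$ (bits) | 0 | 0.347 | 0.5 | 0.636 | 0.792 | 3.322 |

For typical gains we use a theorem of Nesterenko [21]. For almost every real $g$ there is $c_0>0$ such that, for all $u\ge1$,
$$|p(g)|\ge e^{-c_0u^2}\quad\text{for every nonzero }p\in\mathbb Z[t]\text{ of degree}\le u\text{ with coefficients in }[-e^u,e^u]. \tag{13}$$

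**Theorem 8.** *Let the channel be symmetric, and let $g=\sqrt a$ satisfy (13), as it does for almost every $a\ge1$. Put $r=\ln\min\{\mathsf{SNR},Q/P\}$. There are positive constants $c,c',r_0$, depending only on $a$, such that for $r\ge r_0$*
$$c\sqrt r\le\xi\le c'\sqrt r .$$

*Proof.* The upper bound is proved in Appendix 2. For the lower bound, take $N=1$ and $k=\lfloor\sqrt{r/(16c_0)}\rfloor$.

At least $e^{k(k+1)}$ integer polynomials have degree at most $k$ and coefficients in $[0,e^k]$. Their values at $a$ lie in an interval of length $e^{O(k)}$. For large $k$, two of them therefore have a difference $p\ne0$ with $x:=|p(a)|\le e^{-k^2/2}$. By (13), $x\ge e^{-4c_0k^2}\ge e^{-r/4}$.

The even polynomials $p_1=t^{2k}$ and $p_2=t^{2k}p(t^2)$ lie in $\mathcal B_{6k}$. This is because $36k^2e^{2k}<9^k\le\binom{6k}j$ for $2k\le j\le4k$ and large $k$. Take $s=a^k$ and $\delta=a^kp(a)$ in Lemma 2. Here $P/(Qx^2)\le1$. Also $Px^2\ge1$, so $\varphi(1)-\varphi(x)\ge\ln(1/x)-1$. Lemma 1(i), with $n\to\infty$, gives
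$$\Big(\frac{6k+4}{\ln2}+1\Big)\Gamma\ge\frac{k^2}2-5 .$$
By (8), $\xi$ is at least a constant multiple of $k$ when $r$ is large. ∎

With private messages, the sum rate $\frac12\ln\mathsf{SNR}$ is achievable by serving one receiver only [4]. Hence, in the symmetric channel at high SNR with strong states, decoding the interference strictly reduces the sum capacity. This holds for every non-integer algebraic $a>1$ and for almost every $a>1$, in contrast to the channel without states [2].

## V. Conclusion

We asked what one pair of encoders can deliver to both receivers of the ASD-GIC. At high SNR with strong states, a rational $a$ adds exactly one constraint to the known bounds, and its denominator sets that constraint. In the symmetric channel, $H(a)/(1+a)$ replaces the denominator for algebraic $a$, and the gap follows a square-root law for almost every $a$. We have not determined the leading constant in that law, nor the exact offset of asymmetric channels with irrational algebraic $a$.

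## Appendix 1: Proof of Lemma 3

Put $b_j=\binom{2k}{2j}^{1/2}/(2k)$. An integer polynomial $\sum c_jt^{2j}$ lies in $\mathcal B_{2k}$ if $|c_j|<b_j$ for all $j$. Its value at $g$ is $\sum c_ja^j$.

For a root $z$ of $f$, let $j_z=\lfloor k|z|/(1+|z|)\rfloor$. By Stirling's formula, for large $k$,
$$b_j|z|^{j_z}\ge k^{-2}(1+|z|)^k\qquad(j_z\le j<j_z+d). \tag{14}$$
So we may take $p_1=\lfloor b_{j_a}/2\rfloor t^{2j_a}$.

Let $\mathcal K\subset\mathbb A$ be the image of the real box $\{\sum_{j=2}^{k-2}x_jt^j:|x_j|\le b_j/2\}$. For large $k$,
$$\mathcal K\supset\{v:\ |v(z)|\le k^{-3}(1+|z|)^k\text{ for all roots }z\}. \tag{15}$$
To see this, write $v=\sum_zt^{j_z}e_z(t)$, with one term for each real root and each conjugate pair. Here $e_z$ is the real polynomial of degree below $d$ that equals $v(z)z^{-j_z}$ at $z$ and vanishes at the roots other than $z,\bar z$. Its coefficients are $O(|v(z)||z|^{-j_z})$, so (14) gives (15).

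Let $\Lambda=a^2L_{k-4}$. By (11), its covolume is a constant times $f_d^{-k}$. In the right side of (15), tighten the constraint at $z=a$ to
$$|v(a)|\le k^{3d}\big((1+a)/H(a)\big)^k.$$
The resulting symmetric convex body has volume a constant times $k^3f_d^{-k}$. By Minkowski's theorem, it contains a nonzero $v\in\Lambda$ for large $k$. Since $f$ is irreducible, $v(a)\ne0$.

This $v$ is represented by an integer polynomial $c(t)$ supported on degrees $2,\dots,k-2$, and also by a real polynomial $x(t)$ in the box. Thus $c-x=t^2fu$ for a real polynomial $u$. Let $\tilde u$ be obtained by rounding the coefficients of $u$, and replace $c$ by $c-t^2f\tilde u$. Now $|c_j-x_j|=O(1)$. Since $\min_{2\le j\le k-2}b_j\to\infty$, we get $|c_j|<b_j$. Take $p_2(t)=c(t^2)$. ∎

## Appendix 2: The Upper Bound in Theorem 8

Take $N=1$. We give one scheme with gap $O(\sqrt{\ln P})$ and another with gap $O(\sqrt{\ln(Q/P)})$. Both use consecutive powers of $g$, as in real interference alignment [9]. Both balance the degree against the logarithm of the coefficients, as in [14].

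**Frequencies.** Fix an integer $L>4c_0$. For a large integer $k$, put $K=e^k$, $D=Lk$ and $\lambda=K^{-D-1}$. We claim that there are $x_1,\dots,x_L\in[0,1]$ such that $\omega=(x_lg^j)_{1\le l\le L,\,0\le j<k}$ satisfies
$$\sum_{c\in\mathbb Z^D\setminus\{0\}}\exp\Big(-\pi\frac{\|c\|^2}{K^2}-\pi\frac{(c\cdot\omega)^2}{\lambda^2}\Big)\le\frac12. \tag{16}$$

Let $c$ have independent integer entries with law proportional to $e^{-\pi c^2/K^2}$. The normalizing constant lies in $[K,K+1]$. View $c$ as $L$ polynomials $c_l$ of degree below $k$, and put $\Psi=\max_l|c_l(g)|$. The average of the sum in (16) over uniform $x_l$ is at most
$$(K+1)^D\,\mathbb E\big[\mathbf 1_{c\ne0}\min\{1,\lambda/\Psi\}\big]. \tag{17}$$

For an integer $1\le u\le k$, put $y_u=\frac12e^{-c_0u^2}$. Condition on the coefficients of $c_l$ of degree at least $u$, and partition $\mathbb Z^u$ into cubes of side $\lceil e^u\rceil$. By (13), each cube contains at most one point with $|c_l(g)|<y_u$. In one coordinate, unimodality shows that the largest probabilities in the intervals of the partition sum to at most $2/K+e^{-u}\le3e^{-u}$. Hence
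$$\Pr(\Psi<y_u)\le(3e^{-u})^{uL}.$$

If $0<\|c\|_\infty\le K^2$, then $\Psi\ge e^{-4c_0k^2}$ by (13). The contribution of this event to $\mathbb E[1/\Psi]$ is therefore at most
$$\frac1{y_1}+\sum_{u=1}^{k-1}\frac{(3e^{-u})^{uL}}{y_{u+1}}+(3e^{-k})^{kL}e^{4c_0k^2}=O(1).$$
Also $\Pr(\|c\|_\infty>K^2)=O(De^{-K^2})$. So (17) is $O(1/K)$, which proves the claim.

**First scheme.** We use Banaszczyk's Gaussian-sum method [22]. For $s\in\mathbb R$ and $\vartheta\in\mathbb R^D$, let
$$E(u,v)=K^2\|u\omega-\vartheta-v\|^2+\lambda^2(u-s)^2,\qquad \Phi(\tau)=\sum_{v\in\mathbb Z^D}\int e^{-\pi E(u,v)/\tau^2}\,du .$$
By Poisson summation and (16), for $\tau\ge1$ the ratio of $\Phi(\tau)$ to $\tau^{D+1}K^{-D}\lambda^{-1}$ lies in $[\frac12,\frac32]$. If $E\ge D$ everywhere, then $\Phi(1)\le e^{-3\pi D/4}\Phi(2)$, which contradicts these bounds for $D\ge2$. So there is $u$ with $|u-s|\le\sqrt D/\lambda$ and with $u\omega$ within $\sqrt D/K$ of $\vartheta$ on the torus $(\mathbb R/\mathbb Z)^D$.

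Put $A=DKg^k$. At each time, user $i$ applies this fact with $s=S_i/A$ and makes $U_i=Au_i$. User 2 takes $\vartheta=0$, and user 1 carries its data in $\vartheta$. The inputs are bounded by $A\sqrt D/\lambda=e^{Lk^2+O(k)}$. Take the largest $k$ for which this bound is at most $\sqrt P$. Then $\frac12\ln P=Lk^2+O(k)$.

For $1\le j\le k-2$ and all $l$, the receivers compute modulo one
$$x_lg^jY_1/A=x_lg^ju_1+x_lg^{j+1}u_2+x_lg^jZ_1/A,$$
$$x_lg^{j-1}Y_2/A=x_lg^ju_1+x_lg^{j-1}u_2+x_lg^{j-1}Z_2/A .$$
Each thus obtains the same $D-2L$ coordinates of $\vartheta$ to within distance $3\sqrt D/K$, unless its noise sample exceeds $D$ in absolute value. That event has probability at most $D^{-2}$.

Choose these coordinates from a maximal $7\sqrt D/K$-separated subset of the torus. By a volume bound, this alphabet has at least $e^{Lk^2-O(k)}$ symbols. A Gilbert–Varshamov outer code of relative distance $3D^{-2}$ corrects the symbol errors at both receivers with probability tending to one. Its rate is still $Lk^2-O(k)$. Thus $C\ge\frac12\ln P-O(\sqrt{\ln P})$.

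**Second scheme.** Let $\mathcal G=\{c\cdot\omega:c\in\mathbb Z^D\cap[0,K]^D\}$. By (16), at most $1+e^{\pi(D+1)}$ of these vectors $c$ have $c\cdot\omega$ in any given interval of length $\lambda$. So $\mathcal G+[0,\lambda]$ has measure at least $e^{-O(k)}$. It lies in an interval of length $e^{O(k)}$.

As in Ruzsa's covering argument, take a maximal set $\mathcal T\subset[0,1]$ for which the translates $y+\mathcal G+[0,\lambda]$, $y\in\mathcal T$, are disjoint. Then $|\mathcal T|\le e^{O(k)}$, and every point of $[0,1]$ is within $\lambda$ of $\mathcal P=\mathcal T+\mathcal G-\mathcal G$. Moreover,
$$|\mathcal P+g\mathcal P|\le|\mathcal T|^2(4K+1)^{D+L}\le e^{Lk^2+O(k)}.$$

Take the least $k$ with $\lambda\sqrt Q\le\sqrt P/2$. Then $\frac12\ln(Q/P)=Lk^2+O(k)$. User $i$ replaces the fractional part of each sample of $S_i/\sqrt Q$ by a nearest point of $\mathcal P$. This gives $\hat S_i$ with $|\hat S_i-S_i|\le\sqrt P/2$. The users send
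$$X_1=\hat S_1-S_1+X_0,\qquad X_2=\hat S_2-S_2,$$
where $X_0$ comes from a Gaussian codebook of power $P/4$.

Both receivers now see memoryless channels $Y_j=h_{j1}X_0+J_j+Z_j$, with $J_1=\hat S_1+g\hat S_2$ and $J_2=g\hat S_1+\hat S_2$. The integer parts of $S_i/\sqrt Q$ have bounded entropy. So each $J_j$ has Shannon entropy at most $Lk^2+O(k)$ per sample.

The argument for (9) gives $h(Y_j)\ge h(\hat S_1+X_0)\ge\frac12\ln(\pi eQ)$ per sample. Therefore
$$I(X_0;Y_j)=h(Y_j)-h(J_j+Z_j)\ge\tfrac12\ln Q-Lk^2-O(k)=\tfrac12\ln P-O\big(\sqrt{\ln(Q/P)}\big).$$
One random codebook achieves the smaller of the two mutual informations at both receivers. Taking the better of the two schemes gives $\xi=O(\sqrt r)$. ∎
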